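# How Much Memory Does Observational Equivalence Need? A Tight Trade-off for Best-First Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottom-up algorithms for program synthesis keep one program per behaviour on the examples and discard the others. Eco Search and its predecessors all rely on this pruning, called observational equivalence.

These algorithms store every behaviour they meet. We ask how much time it costs to store fewer.

We construct tasks in which forgotten behaviours can only be recovered by recovering many others. We also design Slice Search, a best-first algorithm that holds a small fraction of the behaviours at any time.

Suppose that the programs of cost at most $c$ have $t$ behaviours, with $\omega(\log t)\le c\le t^{o(1)}$. We prove that with memory $t^{1-\varepsilon}$ the optimal number of evaluations is $t^{\Theta(\varepsilon\log(c/\log t))}$. The ratio between our upper and lower exponents tends to $1$ with the arity of the grammar. The lower bound needs no complexity assumption. It holds for every randomised algorithm that learns about the primitives by evaluating them, whether or not it is best-first.

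For such algorithms, the linear memory of Eco Search is essentially necessary, even for polynomial delay.

## 1 Introduction

In programming by example, we look for a program of a given grammar that produces the right outputs on some inputs. Bottom-up search builds programs from smaller ones and evaluates each of them. Much of its success is due to *observational equivalence*: among programs with the same outputs, only the first is kept (Albarghouthi et al. 2013; Udupa et al. 2013).

Best-first algorithms perform this search by increasing cost. After Heap Search (Fijalkow et al. 2022) and Bee Search (Ameen and Lelis 2023), Matricon, Fijalkow and Lagarde (2024) introduced Eco Search, which has constant delay for integer costs. With observational equivalence, their guarantee becomes constant work per program constructed and per cost tuple.

The remaining resource is memory. Eco Search uses linear memory, and its authors point out that algorithms using observational equivalence have to store their programs anyway. This describes existing algorithms but does not rule out better ones. One could store fingerprints, keep a cache, or recompute discarded programs. For graph search, recomputation achieves polynomial time with memory $t/2^{\Theta(\sqrt{\log t})}$ on $t$ vertices (Barnes et al. 1998).

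Our question is whether **the benefit of observational equivalence can be kept with much less than linear memory**. We show that it cannot, and we determine how fast it is lost. Our contributions are as follows, where $m$ is the arity of the grammar and $\Lambda=\max(2,c/\log t)$.

- We prove a lower bound for the grammar $S\to x\mid f(S,\dots,S)$ with unit costs. Roughly, dividing the memory by $k$ multiplies the time by $k^{(m-1)\log_m\Lambda}$ (Theorem 1).
- It follows that memory $t^{1-\varepsilon}$ forces superpolynomial delay, already for programs of size $\log^2t$. For programs of size up to $t$, so does memory $o(t/\log t)$ (Corollary 1).
- We introduce Slice Search, which works for every grammar. Its slowdown is roughly $k^{(m+1)\log_m\Lambda}$ for $m\ge8$, and $k^{3\log\Lambda}$ for smaller $m$ (Theorem 2).

**Paper structure.** Section 2 defines the model and Section 3 recalls the two ends of the trade-off. Section 4 proves the lower bound, and Section 5 presents Slice Search. Section 6 discusses related work, and Section 7 lists open problems.

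## 2 Background

### 2.1 Grammars and costs

A grammar has a set $\Gamma$ of non-terminals, an initial non-terminal $S$, and a set $R$ of rules $X\to f(X_1,\dots,X_h)$. Arities are at most $m$, where $m\ge2$. Each rule has a positive integer cost.

A *program* is a derivation tree. Its *size* is its number of nodes, and its *cost* is the sum of the costs of its rules, so the size is at most the cost. A *context* $C$ is a program in which one sub-program is replaced by a hole. The hole has size $0$, and $C[p]$ is the result of filling it with $p$.

The grammar and its costs are fixed, and constants in $O(\cdot)$ may depend on them. Logarithms are in base $2$ unless indicated.

### 2.2 Observational equivalence

A *value* is a string of $\ell$ bits, which represents the outputs of a program on the examples. A *task* consists of a target value and, for each symbol of arity $h$, a function from $h$-tuples of values to values. This gives a value to every program. A *solution* is a program from $S$ with the target value.

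The *behaviour* of a program is the pair formed by its non-terminal and its value. In a *$(t,c)$-task*, the programs of cost at most $c$ have at most $t$ behaviours, where $2\le t\le|\Gamma|2^\ell$. A *best-first search* outputs one cheapest program for each of these behaviours, by non-decreasing cost.

There are $2^{O(c)}=t^{O(\Lambda)}$ programs of cost at most $c$. Thus $\Lambda$ measures how much there is to prune.

### 2.3 Evaluations and memory

**Definition 1.** An *algorithm with $M$ bits of memory* has a state in $\{0,1\}^M$. At each step it makes one *evaluation*: it chooses a symbol and a tuple of arbitrary $\ell$-bit strings, and receives the result. It then updates its state and may write programs to a write-only output. Its choices are arbitrary functions of the state, the step number, the target, a read-only random string and, for the update and the output, the result just received.

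Nothing is assumed about the contents of the memory, and computation between evaluations is free. Heap Search, Bee Search and Eco Search fit this definition, as do top-down enumeration, beam search and stochastic search. Algorithms that inspect the code of the primitives do not.

## 3 Predecessor Algorithms

**Eco Search.** With observational equivalence, Eco Search stores one program per behaviour and applies each rule once to each tuple of stored programs. On a $(t,c)$-task, it reaches cost $c$ with at most $|R|t^m$ evaluations and $t$ stored programs.

**Search without storage.** One can instead run through all programs by increasing cost, and test whether a program is new by repeating the enumeration from the start. This needs memory polynomial in $\ell+c$.

**Limitations.** The first algorithm cannot run once the behaviours no longer fit in memory. The second makes $t^{O(\Lambda)}$ evaluations and gains nothing from pruning. We will see that the optimal exponent for small memory is logarithmic in $\Lambda$.

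## 4 The Lower Bound

The proof uses two classical ideas.

- Restarting an algorithm from each possible memory state, followed by a union bound, is due to Borodin and Cook (1982).
- Cutting an execution into intervals that use few distinct values is due to Hong and Kung (1981).

Our tasks make these arguments apply at every level of a small program simultaneously, so that the slowdowns multiply.

### 4.1 The tasks

The grammar is $S\to x\mid f(S,\dots,S)$, where $f$ has arity $m$ and both rules cost $1$. Given $t$ and $c$, let
$$d=\left\lfloor\log_m\frac{c}{\log t}\right\rfloor-2,\qquad w=\left\lfloor\frac{t}{8d}\right\rfloor,\qquad \lambda=m(d+1)\lceil\log t\rceil,\qquad \ell=\lambda+\lceil\log t\rceil .$$
Throughout this section we assume that $d\ge1$ and $\ell\le M\le w/256$. Write $J=\{0,\dots,w-1\}$.

We fix distinct $\ell$-bit encodings for the symbols $\bot$, $\top$ and $a_0,\dots,a_{2w-1}$, and for the triples $(i,j,z)$ with $1\le i\le d$, $j\in J$ and $z\in\{0,1\}^\lambda$. There are at most $(d+3)w2^\lambda\le2^\ell$ of them. The target is $\top$.

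The following secrets are drawn uniformly and independently:

- for $1\le i\le d$ and $j\in J$, a *password* $\kappa_{i,j}\in\{0,1\}^\lambda$ and a tuple of *partners* $\tau_{i,j}\in J^{m-1}$;
- a *final tuple* $\tau^*\in J^m$.

The *values of level $0$* are $v_{0,j}=a_{w+j}$. For $i\ge1$, the *values of level $i$* are $v_{i,j}=(i,j,\kappa_{i,j})$. The symbol $x$ has value $a_0$, and $f$ is defined by
$$\begin{aligned}
f(a_0,\dots,a_0)&=a_1,\\
f(a_n,a_0,\dots,a_0)&=a_{2n} &&\text{for }1\le n<w,\\
f(a_0,a_n,a_0,\dots,a_0)&=a_{2n+1} &&\text{for }1\le n<w,\\
f(v_{i-1,j_1},\dots,v_{i-1,j_m})&=v_{i,j_1} &&\text{if }1\le i\le d\text{ and }(j_2,\dots,j_m)=\tau_{i,j_1},\\
f(v_{d,j_1},\dots,v_{d,j_m})&=\top &&\text{if }(j_1,\dots,j_m)=\tau^*.
\end{aligned}$$
On every other tuple, $f$ returns $\bot$.

**Lemma 1.** *For every choice of the secrets, programs take at most $t$ values. Each of these values, including $\top$, is the value of a program of cost at most $c$.*

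*Proof.* There are $2+2w+dw\le4dw\le t$ values.

For $n\ge1$, the value $a_n$ has a program of size $1+m(1+\lfloor\log n\rfloor)$. So every $a_n$ has a program whose size plus one is at most $m(3+\log w)\le m\log t$. An application of $f$ multiplies such a bound by at most $m$. The value $\top$ needs $d+1$ further layers of applications, and the other values, including $\bot=f(a_1,\dots,a_1)$, need fewer. Finally, $m^{d+2}\log t\le c$. ∎

### 4.2 An example by hand

Ignoring the conditions on the parameters, take $m=2$, $w=3$ and $d=1$. Level $0$ consists of $a_3,a_4,a_5$. If the partners are $2,0,0$ and $\tau^*=(2,1)$, then
$$v_{1,0}=f(a_3,a_5),\quad v_{1,1}=f(a_4,a_3),\quad v_{1,2}=f(a_5,a_3),\quad \top=f(v_{1,2},v_{1,1}).$$

Now let $w$ be large, and consider an algorithm that holds $B$ values of some level. It can try $B^2$ pairs, of which about $B^2/w$ succeed. To obtain $B$ values of the next level, it must refill its memory about $w/B$ times. Each refill poses the same problem one level below. We now prove that no use of the memory avoids this.

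### 4.3 Values must be rediscovered

Fix a deterministic algorithm with $M$ bits of memory that makes at most $T$ evaluations, where
$$T<\frac{w^m}{16}\left(\frac{w}{256M}\right)^{(m-1)d}.\tag{1}$$
We may assume that it only evaluates $f$. Set
$$B=2M,\qquad W=w^{m-1},\qquad Q=BW/16 .$$
We have $m\le B\le w$, and (1) gives $T\le2^\lambda/16$. Hence
$$mT\le B2^\lambda/16\qquad\text{and}\qquad dT\le2^\ell/16\le2^M/16.\tag{2}$$

We first run the algorithm on the *truncated task*, in which $f$ returns $\bot$ instead of $\top$. This run does not depend on $\tau^*$.

An *interval* is a sequence of consecutive evaluations of this run. It *touches* the values that occur as arguments in it, and it is *$i$-heavy* if it touches at least $B$ values of level $i$. An *$i$-tuple* is an $m$-tuple of values of level $i$.

**Lemma 2 (Rediscovery).** *With probability at least $15/16$, for every $1\le i\le d$, every $i$-heavy interval evaluates more than $Q$ distinct $(i-1)$-tuples.*

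*Proof.* Fix a level $i$, a step number $\theta\le T$ and a state $\sigma\in\{0,1\}^M$. Start the algorithm at step $\theta$ in state $\sigma$. Stop it after step $T$, or just before it would exceed $Q$ distinct $(i-1)$-tuples. Call $(i,\theta,\sigma)$ *bad* if this restarted run touches at least $B$ values of level $i$.

If an interval violates the lemma, then its level, its first step and the actual state at that step form a bad triple. By (2), there are at most $2^{2M}/16=2^B/16$ triples. So it suffices to show that a fixed triple is bad with probability at most $2^{-B}$. We fix the secrets of all levels other than $i$.

**Simulation by tests.** We simulate the restarted run, accessing the secrets of level $i$ only through tests. Every index $j\in J$ is initially *closed*. Before each evaluation we proceed as follows.

- For each argument of the form $(i,j,z)$ with $j$ closed, we make the *password test* "$\kappa_{i,j}=z$?".
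- If the arguments form an $(i-1)$-tuple not yet evaluated in this run, with indices $(j,j_2,\dots,j_m)$ and $j$ closed, we make the *partner test* "$\tau_{i,j}=(j_2,\dots,j_m)$?".

A successful test *opens* $j$ and reveals both $\kappa_{i,j}$ and $\tau_{i,j}$.

This information determines the result of the evaluation. First, we know which arguments are values of level $i$. For an $(i-1)$-tuple, either its first index is open and we know both of its secrets, or the partner test of this tuple has failed and the result is $\bot$. In every other case the result only involves the secrets we fixed.

Whenever $v_{i,j}$ is touched, the index $j$ is open after the tests. So a bad run has at least $B$ successful tests. It makes at most $Q$ partner tests and at most $mT$ password tests.

**Counting bad secrets.** Suppose that the first $B$ successes consist of $u$ partner tests and $B-u$ password tests. We record three pieces of data.

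1. The positions of these successes among the partner tests and among the password tests. There are at most $\frac{Q^u}{u!}\cdot\frac{(mT)^{B-u}}{(B-u)!}$ possibilities.
2. For each success in order, the secret that was revealed without being tested. There are $2^{\lambda u}W^{B-u}$ possibilities.
3. Both secrets of each of the $w-B$ other indices, in increasing order of index. There are $(2^\lambda W)^{w-B}$ possibilities.

Items 1 and 2 let us replay the simulation up to the $B$-th success. This recovers the $B$ opened indices and their secrets, and item 3 supplies the rest. The record therefore determines all the secrets of level $i$.

These secrets take $(2^\lambda W)^w$ equally likely values. By the binomial theorem and (2), the triple is bad with probability at most
$$\sum_{u=0}^B\frac{(Q/W)^u}{u!}\cdot\frac{(mT/2^\lambda)^{B-u}}{(B-u)!}=\frac{(Q/W+mT/2^\lambda)^B}{B!}\le\frac{(B/8)^B}{B!}\le\left(\frac e8\right)^B\le2^{-B}.\qquad∎$$

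### 4.4 The slowdowns multiply

**Lemma 3 (Splitting).** *An interval that evaluates at least $N\ge2(2B)^m$ distinct $i$-tuples contains at least $N/(2(2B)^m)$ disjoint $i$-heavy intervals.*

*Proof.* Scan the interval and end the current piece as soon as it becomes $i$-heavy. This produces $g$ heavy pieces and possibly one further piece. Each piece touches at most $B-1+m\le2B$ values of level $i$, so it evaluates at most $(2B)^m$ distinct $i$-tuples. Hence $g\ge N/(2B)^m-1\ge N/(2(2B)^m)$. ∎

**Theorem 1 (Lower bound).** *Let $d,w,\ell$ be as in Section 4.1, with $d\ge1$ and $\ell\le M\le w/256$. Consider a randomised algorithm with $M$ bits of memory that makes fewer than*
$$\frac{w^m}{16}\left(\frac{w}{256M}\right)^{(m-1)d}$$
*evaluations. On the random $(t,c)$-task of Section 4.1, its first $t$ outputs contain a solution with probability less than $1/4$.*

*Proof.* By averaging over the random string, we may assume that the algorithm is deterministic. Let
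$$\rho=\frac{Q}{2(2B)^m}=\frac1{64}\left(\frac{w}{4M}\right)^{m-1}\ge\left(\frac{w}{256M}\right)^{m-1}\ge1 .$$
Consider the run on the truncated task, and assume the conclusion of Lemma 2.

**Heavy intervals are long.** We claim that every $i$-heavy interval has length at least $Q\rho^{i-1}$. For $i=1$ this follows from Lemma 2. For $i\ge2$, the interval evaluates more than $Q$ distinct $(i-1)$-tuples. By Lemma 3 it contains at least $\rho$ disjoint $(i-1)$-heavy intervals, and the claim follows by induction.

**Few final tuples are tried.** Suppose that the run evaluates at least $w^m/16$ distinct $d$-tuples. Since $w^m/16\ge Q\ge2(2B)^m$, Lemma 3 applies. The length of the run is then at least
$$\frac{w^m}{32(2B)^m}\cdot Q\rho^{d-1}=\frac{w^m}{16}\rho^d,$$
which contradicts (1).

The tuple $\tau^*$ is independent of this run. So the run evaluates the $d$-tuple with indices $\tau^*$ with probability less than $1/16$. If it does not, the run on the real task is identical and has the same outputs.

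**Guessing does not help.** A solution has the form $f(p_1,\dots,p_m)$, where the values of the $p_i$ form the $d$-tuple with indices $\tau^*$. Since $f$ returns $\bot$ whenever an argument is $\top$ or $\bot$, no sub-program of a $p_i$ has value $\top$. So the $p_i$ have the same values in the truncated task. Given the truncated task, each program is therefore a solution for at most one choice of $\tau^*$.

The first $t$ outputs of the truncated run thus contain a solution with probability at most $t/w^m$. Since $t\le16dw$ and $d\le M\le w/256$, this is at most $1/16$.

Adding the failure probability of Lemma 2, the algorithm succeeds with probability at most $3/16$. ∎

### 4.5 Consequences for the delay

By Lemma 1, a best-first search outputs a solution among its first $t$ programs. Its delay is thus at least the bound of Theorem 1 divided by $t$.

**Corollary 1.** *Consider the grammar $S\to x\mid f(S,S)$ with values of $O(\log^2t)$ bits, on which Eco Search makes $O(t^2)$ evaluations. The following holds in the worst case over $(t,c)$-tasks, for every best-first search that is correct with probability at least $1/2$.*

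1. *For $c=\lceil\log^2t\rceil$ and fixed $0<\varepsilon<1$, memory $t^{1-\varepsilon}$ forces delay $t^{(\varepsilon-o(1))\log\log t}$.*
2. *For $c=t$, memory $o(t/\log t)$ forces delay $t^{\omega(1)}$.*

*Proof.* We may increase $M$ to $\ell$ if necessary. In the first case, $d=\log\log t-O(1)$ and $w/(256M)=t^{\varepsilon-o(1)}$. In the second, $d=\Theta(\log t)$ and $w=\Theta(t/\log t)$, so $w/(256M)\to\infty$. Apply Theorem 1. ∎

The lower bound extends to every grammar containing the two rules of Section 4.1, with any costs. We interpret all other symbols as the constant $\bot$, which changes $t$ and $c$ by constant factors. In particular, it applies to the grammar of the running example of Matricon et al., with its primitives reinterpreted.

## 5 Slice Search

Slice Search combines three ingredients.

- Splitting the search space into classes, with one class in memory per level of recursion, comes from Barnes et al. (1998).
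- Recursing on balanced decompositions into trees and contexts comes from small-space parsing (Lewis et al. 1965; Ruzzo 1980).
- We order the arguments of each rule by size, so that those recomputed most often are the smallest. This produces the factor $1/\log m$ that matches Theorem 1.

The algorithm is given $t$, $c$, and a power of two $k$ with $2\le k\le t$.

### 5.1 Data structures

We assign to each behaviour a *slice* in $\{1,\dots,k\}$. Let $\nu=\log k+1$. We encode behaviours in a binary field whose elements have $\ell+\lceil\log|\Gamma|\rceil$ bits, apply a random polynomial of degree less than $\nu$, and keep $\log k$ bits of the result. Any $\nu$ distinct behaviours then have independent uniform slices. The slice of a program is that of its behaviour.

Let $r=\lceil2t/k\rceil+\nu$, and consider the at most $t$ behaviours of cost at most $c$. Apply Markov's inequality to the number of $\nu$-subsets of these behaviours that lie in a common slice. The probability that some slice contains $r$ of them or more is at most
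$$k\cdot k^{-\nu}\binom t\nu\Big/\binom r\nu\le k\left(\frac{t}{k(r-\nu)}\right)^\nu\le k2^{-\nu}=\frac12 .$$

A *table of slice $j$* stores programs of slice $j$ and cost at most $c$, together with their values. Insertion ignores all other programs, and keeps one cheapest program per behaviour. If a table exceeds $r$ entries, the algorithm restarts with a new polynomial.

A table *covers* a program $p$ if it contains a program with the same behaviour and no larger cost.

### 5.2 The algorithm

The main function is $\mathrm{Cover}(s,U,j)$, where $s$ is a real size bound and $U$ is either a table or the symbol $\star$. It returns a table of slice $j$. Its *goals* are the following programs, restricted to slice $j$ and cost at most $c$:

- if $U=\star$, the programs of size at most $s$;
- otherwise, the programs $C[p]$, where $C$ has size at most $s$ and $U$ covers $p$.

A *plan* consists of a rule of some arity $h$ and a ranking of its arguments from $1$ to $h$. If $U\ne\star$, it also marks one argument as containing the hole. There are at most $\Pi=|R|\cdot m!\cdot m$ plans.

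A plan gives parameters $U_i$ and $s_i$ to the argument of rank $i$:

- $U_i=U$ if this argument is marked, and $U_i=\star$ otherwise;
- $s_i=s/i$ for $i\ge2$;
- $s_1=s$ if $U\ne\star$ and $U_1=\star$, and $s_1=s/2$ otherwise.

The recursion stops at $s_0=\log t/(2\log(|R|+2))$.

```
 1  function Cover(s, U, j):
 2      A ← empty table of slice j
 3      if s ≤ s₀:
 4          if U = ⋆: insert in A all programs of size ≤ s
 5          else: insert in A all C[p] with C of size ≤ s and p in U
 6          return A
 7      if U ≠ ⋆: insert the entries of U in A
 8      for each plan, with symbol f of arity h, and each slice j₀:
 9          V ← empty table of slice j₀
10          for each slice j₁:  V₁ ← Cover(s₁, U₁, j₁)
11              ⋱
12                for each slice jₕ:  Vₕ ← Cover(sₕ, Uₕ, jₕ)
13                    apply f to all well-typed tuples whose argument
                      of rank i is in Vᵢ, and insert the results in V
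14          insert the entries of Cover(s/2, V, j) in A
15      return A
```

Lines 10 to 12 are $h$ nested loops. When $h=0$, line 13 is executed once.

The main loop orders entries by cost, and breaks ties by a fixed order on behaviours. It works in *passes*. A pass calls $\mathrm{Cover}(c,\star,j)$ for $j=1,\dots,k$, and retains the $r$ smallest entries that come after the last output. At the end of the pass it outputs them in order. The algorithm stops when a pass retains nothing.

### 5.3 Correctness

**Lemma 4 (Decomposition).** *A program or context $P$ with size between $1$ and $s$ can be written $C[f(P_1,\dots,P_h)]$, where $C$ has size at most $s/2$ and:*

- *if $P$ is a program, every $P_i$ has size at most $s/2$;*
- *if $P$ is a context, its hole lies in some $P_i$ of size at most $s/2$.*

*In both cases, the $i$-th largest of $P_1,\dots,P_h$ has size at most $s/i$.*

*Proof.* Choose a deepest node whose sub-tree has more than half the size of $P$. If $P$ is a context, choose it among the ancestors of the hole. The root always qualifies. The last claim holds because the sizes of the $P_i$ sum to at most $s$. ∎

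**Lemma 5 (Correctness of Cover).** *The call $\mathrm{Cover}(s,U,j)$ terminates, and its result covers all its goals.*

*Proof.* A recursive call either divides $s$ by at least $2$, or keeps $s$ and replaces a table by $\star$. So $s$ is at least halved every two levels, and the recursion terminates. We argue by induction on its height.

Replacing a sub-program by one with the same behaviour and no larger cost preserves the behaviour of the whole program and does not increase its cost. This proves the claim for $s\le s_0$.

Let $s>s_0$ and let $q$ be a goal. Then $q=P$ or $q=P[p]$, where $P$ has size at most $s$ and, in the second case, $U$ covers $p$. If $P$ is just a hole, line 7 covers $q$.

Otherwise, Lemma 4 gives $q=C[q']$ with $q'=f(q_1,\dots,q_h)$. These sub-programs all cost at most $c$. Consider the plan that uses the root rule of $q'$, ranks the $P_i$ by non-increasing size, and marks the one containing the hole, if there is one. Let $j_0$ be the slice of $q'$, and let $j_i$ be the slice of its argument of rank $i$.

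By Lemma 4, that argument is a goal of $\mathrm{Cover}(s_i,U_i,j_i)$, so $V_i$ covers it. After line 13, the table $V$ therefore covers $q'$. This makes $q$ a goal of the call in line 14, so $A$ covers $q$. ∎

### 5.4 Time and memory

Define
$$\gamma_m=\max_{2\le i\le m}\frac{i+1}{\log i}.$$
This equals $3$ for $m\le8$, and $(m+1)/\log m$ for $m\ge8$. Let $K=(m+2)\Pi k$ and $\Phi(s)=K^{\gamma_m\log(ms/s_0)}$. Then
$$\Phi(s/i)\le\Phi(s)/K^{i+1}\qquad\text{for }2\le i\le m.\tag{3}$$

**Lemma 6 (Complexity of Cover).** *For $s\ge s_0/m$, the recursion tree of $\mathrm{Cover}(s,U,j)$ has at most $\Phi(s)$ calls if $U=\star$, and at most $K^2\Phi(s)$ calls otherwise.*

*Proof.* We use the same induction. If $s\le s_0$, there is one call and $\Phi(s)\ge1$. Otherwise, all recursive calls have size bounds at least $s_0/m$. Let $\Psi$ be the claimed bound. We split the tree into at most $m+2$ parts, each with at most $\Psi/(m+2)$ calls.

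- The root counts for $1\le\Phi(s/2)\le\Psi/K^3$.
- Line 14 is executed at most $\Pi k$ times. By (3), each execution counts for at most $K^2\Phi(s/2)\le\Psi/K$.
- For each rank $i\le m$, the call for that rank is made at most $\Pi k^{i+1}$ times, and each counts for at most $\Psi/K^{i+1}$. When $s_i\le s/2$, this follows from (3), because $U=\star$ implies $U_i=\star$. In the remaining case, $i=1$, $U\ne\star$ and $U_1=\star$, so the call counts for at most $\Phi(s)=\Psi/K^2$.

The definition of $K$ gives the required bound for each part. ∎

**Theorem 2 (Upper bound).** *On every $(t,c)$-task, Slice Search is a best-first search. It uses $O\big((t/k+\log t)(\ell+c)\log\Lambda\big)$ bits of memory, and its expected number of evaluations is at most*
$$t^m\cdot O(k)^{\gamma_m\log\Lambda+O(1)}.$$

*Proof.* **Correctness.** Programs of cost at most $c$ have size at most $c$. By Lemma 5, $\mathrm{Cover}(c,\star,j)$ returns a cheapest program for each of their behaviours in slice $j$. So the passes output each behaviour once, in order.

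All passes make the same calls. A restart can thus only occur during the first pass, before any output. By Section 5.1, the expected number of attempts is at most $2$.

**Memory.** The recursion has depth $O(\log\Lambda)$, and each call owns at most $m+2$ tables. A table has at most $r$ entries of $O(\ell+c)$ bits. The polynomial, the counters, the entries retained by a pass and the $O(s_0+1)$ intermediate values of lines 4 and 5 fit within the stated bound.

**Evaluations.** Writing trees in prefix order shows that there are at most $(|R|+2)^{s_0+1}=O(\sqrt t)$ programs and contexts of size at most $s_0$. A call with $s\le s_0$ thus makes $O(t^{3/2}\log t)=O(t^m)$ evaluations.

In any other call, fix the plan and $j_0$. Over all choices of $j_1,\dots,j_h$, line 13 meets each tuple of behaviours at most once. So the call itself makes at most $\Pi kt^m$ evaluations.

There are at most $k+1$ passes, each with $k$ top-level calls. Since $mc/s_0=O(\Lambda)$, Lemma 6 bounds each recursion tree by $K^{\gamma_m\log\Lambda+O(1)}$ calls. This bound also holds when $c<s_0/m$, where the tree is a single call. ∎

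**Corollary 2 (The trade-off).** *Fix $m\ge2$ and $0<\varepsilon<1$, and let $\omega(\log t)\le c\le t^{o(1)}$. Take the grammar and the value length of Section 4.1. Let $T^*$ be the least worst-case number of evaluations of a best-first search on $(t,c)$-tasks with $t^{1-\varepsilon}$ bits of memory and success probability at least $1/2$. Then*
$$t^{\left(\varepsilon\frac{m-1}{\log m}-o(1)\right)\log\Lambda}\le T^*\le t^{(\varepsilon\gamma_m+o(1))\log\Lambda}.$$
*The same bounds hold for finding a single solution of cost at most $c$.*

*Proof.* In Theorem 1 we have $d=(1-o(1))\log_m\Lambda$ and $w/(256M)=t^{\varepsilon-o(1)}$. In Theorem 2 we have $\ell+c=t^{o(1)}$, so some $k=t^{\varepsilon+o(1)}$ meets the memory bound. We run a single attempt. The factor $t^m$ is absorbed because $\log\Lambda\to\infty$. ∎

The ratio of the two exponents is at most $3$, and it equals $(m+1)/(m-1)$ for $m\ge8$.

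## 6 Related Works

**Best-first search for program synthesis.** Heap Search, Bee Search and Eco Search all store the programs they keep. We know of no earlier lower bound on the memory required by observational equivalence.

**Graph reachability.** The closest earlier results concern graphs, which correspond to grammars of arity $1$. With memory $t/k$, reachability can be decided in time $t^{O(1)}k^{O(\log k)}$ (Barnes et al. 1998). Edmonds, Poon and Achlioptas (1999) prove nearly matching lower bounds for node-named jumping automata, which reach vertices by moving pebbles. Their bounds are superpolynomial for memory $t^{1-\varepsilon}$.

Theorem 1 puts no restriction on how values are stored or produced. It also covers a range with no analogue for graphs. There, a polylogarithmic saving in memory costs only polynomial time, which Corollary 1 rules out as soon as there is one binary primitive.

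**Memory-hard functions.** Pebbling lower bounds (Lengauer and Tarjan 1982) can be transferred to unrestricted algorithms by giving random labels to the nodes (Dwork et al. 2005), and our passwords play the same role. Those bounds concern the evaluation of one large known circuit. Here each program is easy to evaluate, and the difficulty lies in finding it.

Our levels resemble the lists in Wagner's (2002) generalised birthday algorithm and the nested functions of Abusalah et al. (2017). Dinur (2020) applies the method of Borodin and Cook to finding many collisions, which is comparable to a single level.

**Enumerating closures.** When the primitives are known Boolean operations applied example by example, Mary and Strozecki (2019) list all behaviours with polynomial delay and polynomial memory, though not by cost. This illustrates how knowledge of the primitives can bypass our lower bound.

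## 7 Conclusions

We determined the trade-off between time and memory for search with observational equivalence, up to a constant factor in the exponent. Among algorithms that only evaluate their primitives, the memory of Eco Search cannot be reduced to $t^{1-\varepsilon}$ while keeping any polynomial delay. Giving up the best-first order does not help. Slice Search shows that the exponent nevertheless grows only logarithmically with $\Lambda$.

Two questions remain. The first is the exact constant in the exponent for a fixed arity, which for binary grammars lies between $1$ and $3$.

The second concerns concrete languages. Our tasks are worst-case constructions with values of up to $O(\log^2t)$ bits. With values of $O(\log t)$ bits, the table of $f$ would have polynomial size, and a superpolynomial lower bound would separate logarithmic space from polynomial time. It therefore seems more promising to look for properties of string or list primitives that allow small memory.
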